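# The Structural Bias of ℓ₂-Regularized Cross-Entropy Heads from One Equation: A Short Proof with an Explicit Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax head trained task by task with weight decay centers each task's weights at that task's own centroid. Khademi Nori and Wang showed that, for Gaussian features with shared covariance and vanishing decay, this displaces all discriminators between two given tasks by the same vector. We give a short proof of their theorem under the same hypotheses. It uses the stationarity equation of the regularized risk twice: summed over the classes, and multiplied by the parameter error. It needs no description of the unregularized minimizers, no minimum-norm selection principle, and no optimization over the gauge. The same lines prove that the limit exists and bound the distance to it by an explicit multiple of the weight decay.

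## 1 Introduction

In class-incremental learning with a frozen backbone, the classifier's weights are often fitted one task at a time and then compared across tasks. The training loss sees only differences of weights within a task, so the weight decay decides how different tasks are positioned against each other.

Khademi Nori and Wang [2026] determined the outcome for Gaussian features with class means $\mu_r$ and shared covariance $\Sigma$. As the decay $\lambda$ vanishes, the weight of class $r$ in task $t$ tends to $\Sigma^{-1}(\mu_r-\bar\mu^{(t)})$, where $\bar\mu^{(t)}$ is the task centroid (their Theorem 3.3). Their main result, the structural bias (their Theorem 3.6), follows by subtracting two such weights. All the work therefore lies in the closed form.

Their proof starts at $\lambda=0$, where the minimizer is not unique, and has four stages:

1. Rewrite the risk as a Kullback–Leibler divergence and apply its equality case.
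2. Solve the resulting almost-everywhere identities to find all minimizers, a $(d+1)$-dimensional gauge orbit.
3. Identify the $\lambda\to0^+$ limit with the point of least norm on that orbit.
4. Find that point by solving two quadratic problems.

The third stage is the selection principle of Tikhonov regularization. It is valid here, but it is used there without proof, and its usual proof requires a further compactness argument.

We work at a fixed $\lambda>0$ and dispense with all four stages. Both proofs begin with Bayes' rule. After that, ours consists of the stationarity equation, one identity derived from it, and one chain of elementary inequalities (equations (6)–(8)). The conclusion is also stronger, since it bounds the error at every $\lambda>0$.

**Relation to earlier analyses of regularized softmax regression.** The closed form, the bias and its correction are due to Khademi Nori and Wang [2026], whose proof is the only earlier one we know. Our ingredients are classical.

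- The Gaussian posterior has logistic form [Efron, 1975].
- A ridge penalty centers multinomial coefficients [Friedman et al., 2010]. Khademi Nori and Wang obtain this by summing the first-order conditions in their two-class Lemma B.3, as we do below.
- Multiplying a regularized equation by the error to bound the norm of its solution is standard for monotone operators (see Combettes and Hirstoaga [2006] for that theory). Here the product is the symmetric divergence of Jeffreys [1946].

Rychlik [2019] proves strict convexity of the loss on zero-sum weights through its Hessian. Bach [2010] and Marteau-Ferey et al. [2019] bound regularization bias through self-concordance. Our contribution is a short assembly of the classical ingredients, in which the mean value theorem for the scalar exponential supplies all the curvature needed. No result of these papers is assumed.

**Paper roadmap.** Section 2 gives the model. Section 3 states the closed form and the bias, and Section 4 deduces that de-centering is exact. Section A contains the proof of the closed form, and Section B the subtraction that gives the bias. Section C, on which nothing else depends, shows that the order of the error bound cannot be improved.

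## 2 Setup

Tasks $t=1,\dots,T$ have disjoint finite label sets $\mathcal Y^{(t)}$ of sizes $C_t$, which may differ. During task $t$, the label $Y$ is uniform on $\mathcal Y^{(t)}$, and $X\in\mathbb R^d$ is the feature vector produced by the frozen backbone.

**Assumption 2.1** (Gaussian features, shared covariance)**.** There is a matrix $\Sigma\succ0$ such that $X\mid Y=r\sim\mathcal N(\mu_r,\Sigma)$ for every class $r$.

Define

$$\bar\mu^{(t)}:=\frac1{C_t}\sum_{r\in\mathcal Y^{(t)}}\mu_r,\qquad \bar S^{(t)}:=\frac1{C_t}\sum_{r\in\mathcal Y^{(t)}}\mu_r^\top\Sigma^{-1}\mu_r,\qquad \gamma_{ij}:=\big\|\bar\mu^{(i)}-\bar\mu^{(j)}\big\|_{\Sigma^{-1}}^2,$$

where $\|v\|_A^2:=v^\top Av$. Unmarked norms and inner products are Euclidean.

To treat weights and thresholds together, put $Z:=(X,1)$ and $\theta_r:=(w_r,b_r)$, so that class $r$ has logit $\theta_r^\top Z$. Task $t$ fits only its own block $\theta=(\theta_r)_{r\in\mathcal Y^{(t)}}$, by minimizing

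$$\mathcal R^{(t)}_\lambda(\theta):=\mathbb E\left[-\log\frac{\exp(\theta_Y^\top Z)}{\sum_{s\in\mathcal Y^{(t)}}\exp(\theta_s^\top Z)}\right]+\frac\lambda2\|\theta\|^2,\qquad \|\theta\|^2=\sum_{r\in\mathcal Y^{(t)}}\|\theta_r\|^2. \tag{1}$$

The first term is finite, convex and nonnegative. Hence (1) has a unique minimizer $\theta^\lambda$ for each $\lambda>0$.

**Definition 2.2** (CF-optimal head in the population limit)**.** The catastrophic-forgetting-optimal head at vanishing decay is $(w_r^\dagger,b_r^\dagger):=\lim_{\lambda\to0^+}\theta_r^\lambda$. Theorem 3.1 shows that this limit exists.

**Definition 2.3** (Cross-task discriminator)**.** For classes $k,l$ in different tasks, the discriminator is $(w_k-w_l,\ b_k-b_l)$. Under uniform priors, the Bayes-optimal discriminator is the one formed from

$$w_r^\star:=\Sigma^{-1}\mu_r,\qquad b_r^\star:=-\tfrac12\mu_r^\top\Sigma^{-1}\mu_r .$$

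## 3 The Closed Form and the Structural Bias

We first state the closed form with its error bound (proof in Section A), and then its consequence for pairs of tasks (proof in Section B).

**Theorem 3.1** (Closed form, with a rate)**.** *Let Assumption 2.1 hold and fix a task $t$. For $r\in\mathcal Y^{(t)}$ put*

$$\theta_r^\circ:=\Big(\Sigma^{-1}(\mu_r-\bar\mu^{(t)}),\ \ -\tfrac12\mu_r^\top\Sigma^{-1}\mu_r+\tfrac12\bar S^{(t)}\Big). \tag{2}$$

*There is a finite constant $K_t$, depending only on $\Sigma$ and the class means of task $t$, such that*

$$\|\theta^\lambda-\theta^\circ\|\le K_t\,\lambda\qquad\text{for every }\lambda>0. \tag{3}$$

*In particular, $(w_r^\dagger,b_r^\dagger)$ exists and equals $\theta_r^\circ$.*

In words: up to an error of order $\lambda$, each task learns the Bayes head minus its average over that task's classes.

**Theorem 3.2** (Structural bias; Khademi Nori and Wang, 2026)**.** *Let Assumption 2.1 hold. For all $i\ne j$, $k\in\mathcal Y^{(i)}$ and $l\in\mathcal Y^{(j)}$,*

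$$(w_k^\dagger-w_l^\dagger)-\Sigma^{-1}(\mu_k-\mu_l)=\Sigma^{-1}\big(\bar\mu^{(j)}-\bar\mu^{(i)}\big), \tag{4}$$

$$(b_k^\dagger-b_l^\dagger)-(b_k^\star-b_l^\star)=\tfrac12\big(\bar S^{(i)}-\bar S^{(j)}\big). \tag{5}$$

*Both offsets depend on the task pair alone, and the vector in (4) has $\Sigma$-norm $\sqrt{\gamma_{ij}}$.*

These two statements contain Theorems 3.3 and 3.6 and Corollary 3.7 of Khademi Nori and Wang [2026], together with their threshold gap (their equation (31)).

*Remark 3.3* (Fixed decay). By (3) and the triangle inequality, (4) and (5) hold for the head at any $\lambda>0$, with Euclidean error at most $(K_i+K_j)\lambda$.

## 4 Exactness of Post-Hoc De-Centering

The correction of Khademi Nori and Wang [2026] sets $w_r^{\rm fix}:=w_r^\dagger+\Sigma^{-1}\bar\mu^{(t)}$ and $b_r^{\rm fix}:=b_r^\dagger-\frac12\bar S^{(t)}$ for $r\in\mathcal Y^{(t)}$. Their Theorem 5.2 follows from the closed form, just as in their paper.

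**Corollary 4.1** (The corrected head)**.** *Under Assumption 2.1, every cross-task discriminator of the corrected head is Bayes-optimal.*

*Proof.* Theorem 3.1 gives $(w_r^{\rm fix},b_r^{\rm fix})=(w_r^\star,b_r^\star)$ for every class $r$. □

## Discussion

The proof uses Gaussianity for three facts: the posterior is a softmax of affine functions, $X$ has a finite second moment, and $X$ is not confined to a hyperplane. The bound (3) therefore holds for any distribution with these properties, with $\theta^\circ$ the posterior's coefficients centered over the classes.

## Limitations

**Scope.** The results concern the population head. We do not revisit the error-probability bounds, finite-sample analysis or experiments of Khademi Nori and Wang [2026].

**Constants.** The constant $K_t$ is explicit but can be very large for well-separated classes. The bound (3) does not imply that a head trained at a customary weight decay is near its limit.

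## A Proof of Theorem 3.1: closed form from stationarity

Fix the task and $\lambda>0$. Sums run over the $C:=C_t$ classes of the task. Write

$$\theta:=\theta^\lambda,\qquad h:=\theta-\theta^\circ,\qquad R:=\|\theta^\circ\|.$$

Let $(p_r)$ and $(q_r)$ be the softmax probabilities of the logits $(\theta_r^{\circ\top}Z)$ and $(\theta_r^\top Z)$, respectively.

**Step 1: the stationarity equation.** By (2), $\theta_r^{\circ\top}Z$ differs from $-\frac12\|X-\mu_r\|^2_{\Sigma^{-1}}$ by a term that does not depend on $r$. Bayes' rule therefore gives $p_r=\Pr(Y=r\mid X)$.

The integrand of (1) has $\theta_r$-gradient $(q_r-\mathbf 1\{Y=r\})Z$. Its norm is at most the integrable variable $\|Z\|$ for every head, so we may differentiate under the expectation. Setting the gradient of (1) to zero and conditioning on $X$ gives

$$\mathbb E\big[(q_r-p_r)Z\big]=-\lambda\theta_r\qquad\text{for every }r. \tag{6}$$

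Since $\sum_r(q_r-p_r)=0$, summing (6) gives $\sum_r\theta_r=0$. Also $\sum_r\theta_r^\circ=0$ by (2), so $\sum_rh_r=0$.

**Step 2: multiply by the error.** Put $a_r:=\log q_r-\log p_r$. Then $a_r=h_r^\top Z+c$, where $c=c(X)$ comes from the two softmax denominators and does not depend on $r$. Take the inner product of (6) with $h_r$ and sum over $r$. Because $\sum_r(q_r-p_r)c=0$, we obtain

$$\mathbb E\sum_r(q_r-p_r)\,a_r=-\lambda\langle\theta,h\rangle. \tag{7}$$

Each term on the left is nonnegative, as the logarithm is increasing. Thus $\|\theta\|^2\le\langle\theta,\theta^\circ\rangle$, and so $\|\theta\|\le R$.

**Step 3: compare the two sides.** Every logit of either head now lies in $[-R\|Z\|,R\|Z\|]$, so

$$p_r,\ q_r\ \ge\ \omega:=C^{-1}e^{-2R\|Z\|}.$$

By the mean value theorem for the exponential, $q_r-p_r=\xi_ra_r$ for some $\xi_r$ between $p_r$ and $q_r$. Hence $(q_r-p_r)a_r\ge\omega a_r^2$. Moreover, $\sum_rh_r=0$ gives $\sum_ra_r^2=\sum_r(h_r^\top Z)^2+Cc^2$.

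Let $m$ be the least eigenvalue of $\mathbb E[\omega ZZ^\top]$, a matrix that does not involve $\lambda$. We have $m>0$: since $X$ has a density, $v^\top Z\neq0$ almost surely for each $v\ne0$. Combining these facts with (7),

$$m\|h\|^2\ \le\ \mathbb E\Big[\omega\sum_r(h_r^\top Z)^2\Big]\ \le\ \mathbb E\Big[\omega\sum_ra_r^2\Big]\ \le\ -\lambda\langle\theta,h\rangle\ \le\ \lambda R\,\|h\|. \tag{8}$$

This proves (3) with $K_t=R/m$. □

## B Proof of Theorem 3.2: weight offset and threshold gap

For $r\in\mathcal Y^{(t)}$, Theorem 3.1 reads

$$w_r^\dagger-w_r^\star=-\Sigma^{-1}\bar\mu^{(t)},\qquad b_r^\dagger-b_r^\star=\tfrac12\bar S^{(t)}.$$

Subtracting the case $(r,t)=(l,j)$ from the case $(r,t)=(k,i)$ gives (4) and (5). With $\delta:=\bar\mu^{(j)}-\bar\mu^{(i)}$, we have $\|\Sigma^{-1}\delta\|_\Sigma^2=\delta^\top\Sigma^{-1}\delta=\gamma_{ij}$. □

## C Sharpness of the rate and an obstruction to scalar shrinkage

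Remark 3.4 and equation (28) of Khademi Nori and Wang [2026] describe the fixed-decay head as $(1-\lambda\alpha_t)\theta^\circ+O(\lambda^2)$ for a scalar $\alpha_t$. This description is not part of their Theorems 3.3 and 3.6. We have stated (3) in its place because the description fails in general, as the following example shows.

Take one task with two classes, with $\mu_1=-\mu_2=(1,1)$ and $\Sigma=\operatorname{diag}(1,2)$. Then $\theta_1^\circ=-\theta_2^\circ=(u,0)$, where $u=(1,\frac12)$. Let $v=(1,-1)$, so that

$$v^\top\Sigma u=v^\top\mu_1=0,\qquad v^\top u=\tfrac12.$$

Within each class, $v^\top X$ is therefore centered and independent of $u^\top X$.

For any head $\theta$ with softmax probabilities $q_r$, put $G(\theta):=\mathbb E[(q_1-p_1)\,v^\top X]$. On the line $\mathbb R\theta^\circ$, the factor $q_1-p_1$ is a bounded function of $u^\top X$, so $G$ vanishes there. The function $G$ is Lipschitz, because the softmax is Lipschitz and $\mathbb E\|Z\|^2<\infty$. On the other hand, (6) and (3) give

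$$G(\theta^\lambda)=-\lambda\,v^\top w_1^\lambda=-\tfrac12\lambda+O(\lambda^2).$$

For small $\lambda$, the distance from $\theta^\lambda$ to the line $\mathbb R\theta^\circ$ is thus at least a positive multiple of $\lambda$. No rescaling of $\theta^\circ$ captures the first-order error, and the order $\lambda$ in (3) is sharp. □
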